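\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bc}{\mathbf{c}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\bmu}{\boldsymbol{\mu}}\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cK}{\mathcal{K}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cT}{\mathcal{T}}\newcommand{\cN}{\mathcal{N}}
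\newcommand{\cR}{\mathcal{R}}\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Value of a Measurement Prior in Resilient Estimation:\\ A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much a Gaussian prior helps in estimating the state of a linear system when a fixed, unknown set of sensors is controlled by an attacker who also knows the prior. For every such system, the minimax squared error accumulated over $T$ steps is zero, $\Theta(1)$, $\Theta(\log T)$, $\Theta(\sqrt T)$, or at least linear in $T$. No other rate occurs. The rate is decided by rank conditions that compare the directions an attacker can alter with the directions it can see. The upper bounds are stable under sensor noise and model bias, and they hold in closed loop.

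A prior can therefore replace sensor redundancy. Suppose that $m$ sensors in general position measure $n$ states, that $m\le 5n/3$, and that the only current readings the attacker sees are those it controls. With a generic memoryless prior, $m-n$ attacked sensors can be corrected with vanishing average error, which is twice the limit of any prior-free decoder. We also give a polynomial-time covariance test that applies, in particular, whenever prior-free decoding is unique. Beating its square-root rate is as hard as prior-free decoding.
\end{abstract}

\begin{IEEEkeywords}
Resilient estimation, Auxiliary models, False data injection, Minimax rates.
\end{IEEEkeywords}

\section{Notation}\label{s:notation}
Vectors are bold lower-case letters, matrices are upper-case letters, and sets and subspaces are calligraphic. For an index set $\cT$, $X_\cT$ consists of the rows of $X$ indexed by $\cT$, and $\cT^c$ is the complement. The null space, range, pseudoinverse and smallest singular value of $X$ are $\cN(X)$, $\cR(X)$, $X^\dagger$ and $\underline\sigma(X)$. The norm $\norm{\cdot}$ is Euclidean for vectors and Frobenius for matrices. A linear map is \emph{Schur} if its eigenvalues lie in the open unit disc. Gaussian laws are written $\mathsf N(\bmu,\Sigma)$, $\varphi$ is the standard Gaussian density on $\R^n$, and $\mathrm{KL}$ is relative entropy. The measure $\PP\wedge\PP'$ has as its density the minimum of the densities of $\PP$ and $\PP'$. The letter $C$, and the constants in $O$, $\Omega$ and $\Theta$, may depend on the model. They do not depend on the horizon $T\ge2$ or on the attack strategy.

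\section{Introduction}
A cyber-physical system is operated on the basis of state estimates computed from remote sensors. An adversary who takes over some of these sensors can mislead the operator, and in power networks can do so without raising any residual alarm \cite{liu}. Resilient estimation asks when the state can still be recovered.

The classical answer comes from error correction \cite{candes}. Exact recovery from $k$ attacked sensors is possible if and only if the system stays observable after any $2k$ sensors are deleted \cite{fawzi,shoukry}. Bounded worst-case error requires the analogous detectability condition \cite{nakahira}, and the optimal estimator of \cite{mishra} for Gaussian noise also assumes $2k$-sparse observability. In all of these results, one attacked sensor costs as much as two lost sensors. The associated reconstruction problem is NP-hard in general \cite{mao}.

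Anubi, Konstantinou and Roberts \cite{anubi} proposed to supplement the sensors with a Gaussian prior, supplied by an auxiliary data-driven model. Their simulations show a large gain in resiliency. Their theorems, however, assume a nullspace property, under which the classical condition already holds, and they use the prior only to cap the error. They leave open the dynamic case, the behavior in closed loop, and the question of how good an auxiliary model has to be.

Statistical knowledge has been used against attackers elsewhere. Dynamic watermarking \cite{satch} injects a secret input and forces undetected attacks to have zero average power. Gaussian innovations can, on the other hand, be reflected without changing their law \cite{guo}. For independent samples from finite alphabets, Anilkumar et al.\ \cite{anilkumar} characterize the functions that a decoder can compute with vanishing distortion unless it identifies a malicious user. Their criterion, like those of \cite{maurer,kosut}, asks whether different attackers can produce the same observations. This is the closest earlier work that we know. It does not treat dynamics or determine the rate at which the error vanishes.

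In this paper, we find the order of the minimax cumulative error whenever it is sublinear, and we decide exactly when that is the case. The result covers every linear system with a nondegenerate Gaussian prior and every finite family of attackers. Following \cite{teixeira}, an attacker is described by what it can write and what it can read. There are five regimes, in a classification reminiscent of the one for partial monitoring games \cite{bartok}. No secret and no injected signal is needed. The protection comes from the part of the current randomness that the attacker cannot see.

Section~\ref{s:background} sets up the problem. Section~\ref{s:main} proves the classification and its consequences. Section~\ref{s:example} treats the memoryless model used for power systems and gives a polynomial-time algorithm. Section~\ref{s:conclusion} concludes.

\section{Background}\label{s:background}
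Consider the model
\begin{align}\label{eq:model}
\bx_t=A\bx_{t-1}+\bmu_t+\bw_t,\qquad \by_t=H\bx_t+\be_t,\qquad t=1,\dots,T,
\end{align}
where $H\in\R^{m\times n}$, $\bx_0$ is known, and the $\bw_t\sim\mathsf N(0,\Sigma)$ are independent with $\Sigma\succ0$. The vector $\bmu_t$ is a known function of $\by_1,\dots,\by_{t-1}$, such as a given forecast plus a feedback input. For $A=0$, this is a sequence of snapshots with Gaussian priors $\mathsf N(\bmu_t,\Sigma)$, as in \cite{anubi}. A nonzero $A$ describes plant dynamics or correlated forecast errors.

\begin{definition}[Attackers]
An attack family is a list of pairs $(\cS_i,L_i)$, $i=1,\dots,N$, where $\cS_i\subseteq\{1,\dots,m\}$ and $L_i$ is a matrix with $n$ columns. Attacker $i$ may choose any $\be_t$ supported on $\cS_i$. It knows the model, the estimator, the entire past, and the current reading $L_i\bx_t$.
\end{definition}

Formally, $\cF_{t-1}$ is the $\sigma$-field of everything fixed before $\bw_t$ is drawn, including the attacker's random choices for step $t$. The vector $\bw_t$ is independent of $\cF_{t-1}$, and $\be_t$ is measurable with respect to $\cG_t=\cF_{t-1}\vee\sigma(L_i\bw_t)$. The attacker is called \emph{blind} if $L_i=0$, \emph{local} if $L_i=H_{\cS_i}$, and \emph{fully informed} if $L_i=I$.

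\begin{definition}[Minimax cumulative error]
An estimator computes $\hat\bx_t$ from $\by_1,\dots,\by_t$ without knowing $i$. We set
\begin{align*}
J_T=\inf_{\text{estimators}}\ \max_i\ \sup_{\text{strategies of }i}\ \E\sum_{t=1}^T\norm{\hat\bx_t-\bx_t}^2 .
\end{align*}
\end{definition}

\subsection{Redundancy-based results}
The state changes that attackers $i$ and $j$ can together hide from all other sensors form the subspace
\begin{align*}
\cK_{ij}=\cN\big(H_{(\cS_i\cup\cS_j)^c}\big).
\end{align*}

\begin{proposition}[Uniqueness \cite{candes,fawzi}]\label{p:unique}
If $\cK_{ij}=\{0\}$ for all $i,j$, then $J_T=0$.
\end{proposition}
\begin{proof}
Output any $\hat\bx_t$ such that $\by_t-H\hat\bx_t$ is supported on some $\cS_j$. Under attacker $i$ we have $\hat\bx_t-\bx_t\in\cK_{ij}$.
\end{proof}

For sets of $k$ sensors, the nullspace property assumed in \cite{anubi} implies this hypothesis.

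\subsection{Concentration results}
\begin{lemma}\label{l:ville}
Let $(\mathcal H_s)$ be a filtration and let $\mathbf a_s$ be $\mathcal H_s$-measurable. Let $\bz_s$ be $\mathcal H_{s+1}$-measurable, independent of $\mathcal H_s$, and centered Gaussian with covariance at most $I$. For $\lambda,u>0$, with probability at least $1-2e^{-u}$,
\begin{align*}
\Big|\sum_{s\le t}\ip{\mathbf a_s}{\bz_s}\Big|\le\frac\lambda2\sum_{s\le t}\norm{\mathbf a_s}^2+\frac u\lambda\qquad\text{for all }t.
\end{align*}
\end{lemma}
\begin{proof}
Apply Ville's maximal inequality to the two nonnegative supermartingales $\exp\sum_{s\le t}\big(\pm\lambda\ip{\mathbf a_s}{\bz_s}-\lambda^2\norm{\mathbf a_s}^2/2\big)$.
\end{proof}

We also use Pinsker's inequality, by which total variation distance is at most $\sqrt{\mathrm{KL}/2}$, and the bound \cite{laurent}
\begin{align}\label{eq:chi}
\PP\big(\abs{\chi^2_t-t}>2\sqrt{tu}+2u\big)\le2e^{-u}.
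\end{align}

\section{Resilient Estimation with a Gaussian Prior}\label{s:main}
Two more subspaces are needed. Let $\cU_{ij}$ be the largest $A$-invariant subspace of $\cK_{ij}$. It is the unobservable subspace of the sensors outside $\cS_i\cup\cS_j$. Let
\begin{align*}
\cV_i=\cR(\Sigma L_i^\top)
\end{align*}
be the \emph{visible subspace} of attacker $i$. It is the set of values of the attacker's prediction $\E[\bw_t\mid L_i\bw_t]$. Each of the following conditions is required for all $i$ and $j$, including $i=j$:
\begin{align*}
&\text{(D)}&&\cK_{ii}=\{0\}\text{ and }A\text{ is Schur on }\cU_{ij},\\
&\text{(C0)}&&\cK_{ij}=\{0\}, &r_0(T)&=0,\\
&\text{(C1)}&&\cK_{ij}\cap(\cV_i+\cV_j)=\{0\}, &r_1(T)&=1,\\
&\text{(C2)}&&\cU_{ij}\cap(\cV_i+\cV_j)=\{0\}, &r_2(T)&=\ln T,\\
&\text{(C3)}&&\cU_{ij}\cap\cV_i\cap\cV_j=\{0\}, &r_3(T)&=\sqrt T.
\end{align*}
Each of (C0), (C1), (C2) implies the next condition. The main result is the following.

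\begin{theorem}[Classification]\label{t:main}
If (D) holds and (C$q$) is the first of (C0)--(C3) that holds, then
\begin{align*}
J_T=\Theta\big(r_q(T)\big).
\end{align*}
If (D) or (C3) fails, then $J_T=\Omega(T)$.
\end{theorem}

\begin{remark}
For fully informed attackers on any $k$ sensors, (C2) and (C3) both reduce to $2k$-sparse observability. For all other attackers they can be much weaker. If $A$ is Schur, the last case is $\Theta(T)$, since the prior mean has bounded error per step.
\end{remark}

\begin{remark}
The conditions do not change when $\Sigma$ is multiplied by a constant. The regime is thus decided by the correlations in the prior, however large its variance is.
\end{remark}

Theorem~\ref{t:main} follows from Proposition~\ref{p:unique} and Theorems~\ref{t:upper} and~\ref{t:lower} below. In their proofs, we subtract the known response to $\bx_0$ and $(\bmu_t)$ and replace $\bx$ by $\Sigma^{-1/2}\bx$. This preserves the conditions and changes $J_T$ by a bounded factor. In these \emph{normalized coordinates}, $\bx_0=\bmu_t=0$ and $\Sigma=I$. Attacker $i$ sees the projection of $\bw_t$ on $\cV_i$, and the projection on $\cV_i^\perp$ is independent of $\cG_t$.

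\subsection{Upper bounds}
Each hypothesis $i$ yields a candidate trajectory. The first lemma bounds the distance between two candidates by quantities that can be tested against the prior.

\begin{lemma}\label{l:energy}
Let $\cU$ be the largest $A$-invariant subspace of $\cN(F)$. Suppose that $A$ is Schur on $\cU$ and that $\cU\cap\cN(Q)=\{0\}$. There is a constant $C$ such that every finite sequence $\bc_0=0,\bc_1,\dots,\bc_t$, with $\bg_s=\bc_s-A\bc_{s-1}$, satisfies
\begin{align}\label{eq:energy}
\sum_{s\le t}\norm{\bc_s}^2\le C\Big(\sum_{s\le t}\norm{F\bc_s}^2+\sum_{s\le t}\norm{Q\bg_s}^2+\Big\|\sum_{s\le t}\bg_s\bc_{s-1}^\top\Big\|+\max_{s\le t}\norm{\bg_s}^2\Big).
\end{align}
If $\cN(F)\cap\cN(Q)=\{0\}$, the last term may be omitted.
\end{lemma}
\begin{proof}
The pair $(A,F)$ is detectable, so $A-GF$ is Schur for some $G$. Since $\bc_s=(A-GF)\bc_{s-1}+GF\bc_{s-1}+\bg_s$,
\begin{align}
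\norm{\bc_t}^2&\le C\Big(\sum\norm{F\bc_s}^2+\max\norm{\bg_s}^2\Big),\label{eq:end}\\
\sum\norm{\bc_s}^2&\le C\Big(\sum\norm{F\bc_s}^2+\sum\norm{\bg_s}^2\Big).\label{eq:l2}
\end{align}
Suppose that \eqref{eq:energy} fails for every $C$. Then there are sequences, of varying lengths, with $\sum\norm{\bc_s}^2=1$ along which the bracket in \eqref{eq:energy} tends to zero. By \eqref{eq:end}, their final terms tend to zero. After passing to a subsequence, $\sum\bc_s\bc_s^\top$ and $\sum\bc_{s-1}\bc_{s-1}^\top$ therefore have a common limit $X\succeq0$. We may also assume that the bounded matrices $\sum\bg_s\bg_s^\top$ have a limit $Y\succeq0$. Expanding $\bc_s=A\bc_{s-1}+\bg_s$ gives
\begin{align*}
X=AXA^\top+Y,\qquad FX=0,\qquad QY=0,\qquad\operatorname{tr}X=1 .
\end{align*}
Ranges of positive semidefinite matrices add, so $\cR(X)=A\cR(X)+\cR(Y)$. Thus $\cR(X)$ is an $A$-invariant subspace of $\cN(F)$, and it lies in $\cU$. Hence $\cR(Y)\subseteq\cU\cap\cN(Q)=\{0\}$. It follows that $X=A^pX(A^p)^\top\to0$ as $p\to\infty$, which contradicts $\operatorname{tr}X=1$.

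If $\cN(F)\cap\cN(Q)=\{0\}$, then $\norm{\bg_s}^2\le C(\norm{F\bg_s}^2+\norm{Q\bg_s}^2)$. Squaring $F\bc_s=F\bg_s+FA\bc_{s-1}$ gives
\begin{align*}
\norm{F\bg_s}^2\le\norm{F\bc_s}^2-2\ip{F\bg_s}{FA\bc_{s-1}} .
\end{align*}
The sum of these inner products is a fixed linear function of $\sum\bg_s\bc_{s-1}^\top$. The second claim now follows from \eqref{eq:l2}.
\end{proof}

The second lemma turns pairwise bounds into one causal estimate. The integer $M_t^i$ will measure the evidence against hypothesis $i$.

\begin{lemma}\label{l:average}
For $i=1,\dots,N$, let $(\bx_t^i)$ be a sequence of vectors and $(M_t^i)$ a nondecreasing sequence of positive integers. Suppose that
\begin{align}\label{eq:pair}
\sum_{s\le t}\norm{\bx_s^j-\bx_s^i}^2\le\ell\,(M_t^i+M_t^j)\qquad\text{for all }i,j,t .
\end{align}
Let $\hat\bx_t$ be the average of $\bx_t^j$ over the set $\mathcal J_t$ of indices that minimize $M_t^j$. Then, for every $i$,
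\begin{align*}
\sum_{t\le T}\norm{\hat\bx_t-\bx_t^i}^2\le2\ell(1+\ln N)(M_T^i)^2 .
\end{align*}
\end{lemma}
\begin{proof}
Fix $p\le M_T^i$ and consider the interval of times $t\le T$ at which $\min_jM_t^j=p$. On this interval $\mathcal J_t$ can only shrink. List its members in decreasing order of the last time at which they belong to it. While the $a$th member belongs to $\mathcal J_t$, we have $\abs{\mathcal J_t}\ge a$. By convexity and \eqref{eq:pair}, the interval contributes at most $\sum_{a\le N}\ell(p+M_T^i)/a$. Now sum over $p$.
\end{proof}

We prove the upper bounds for a perturbed model, with a bias $\mathbf b_t$ in the prior and noise $\beps_t$ on all sensors:
\begin{align}\label{eq:noisy}
\bx_t=A\bx_{t-1}+\bmu_t+\bw_t+\mathbf b_t,\qquad\by_t=H\bx_t+\be_t+\beps_t .
\end{align}
The perturbations are arbitrary $\cF_{t-1}$-measurable vectors, so the attacker may know them. Put $\Delta=\sum_{t\le T}(\norm{\mathbf b_t}^2+\norm{\beps_t}^2)$.

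\begin{theorem}\label{t:upper}
Assume (D) and (C$q$) with $q\in\{1,2,3\}$, and let $\eta\ge0$. There is an estimator such that, for every attack and all perturbations with $\E\Delta^2\le\eta^2$,
\begin{align*}
\E\sum_{t\le T}\norm{\hat\bx_t-\bx_t}^2\le C\big(r_q(T)+\eta\big).
\end{align*}
The constant $C$ does not depend on $\eta$.
\end{theorem}
\begin{proof}
\emph{Candidates.} By (D), each $H_{\cS_i^c}$ has full column rank. Define $\bx_0^i=0$ and
\begin{align*}
\bx_t^i=H_{\cS_i^c}^\dagger(\by_t)_{\cS_i^c},\qquad\bw_t^i=\bx_t^i-A\bx_{t-1}^i,\qquad\rho_t^i=\norm{(\by_t-H\bx_t^i)_{\cS_i^c}}^2 .
\end{align*}
For a pair $(i,j)$, write $\bc_s=\bx_s^j-\bx_s^i$, $\bg_s=\bw_s^j-\bw_s^i=\bc_s-A\bc_{s-1}$ and $V_t^{ij}=\sum_{s\le t}\norm{\bc_s}^2$. Let $P_{ij}$ be the orthogonal projector onto $(\cV_i+\cV_j)^\perp$ if $q\le2$, and onto $\cV_i^\perp$ if $q=3$. The test statistics are
\begin{align*}
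Z_t^{ij}&=\Big|\sum_{s\le t}\ip{P_{ij}\bg_s}{\bw_s^i}\Big|+\Big\|\sum_{s\le t}\bw_s^i\bc_{s-1}^\top\Big\|,\\
B_t^i&=\mathbf 1_{q\ge2}\max_{s\le t}\norm{\bw_s^i}^2+\mathbf 1_{q=3}\Big\|\sum_{s\le t}\big(\bw_s^i(\bw_s^i)^\top-I\big)\Big\|,\\
W_t^{ij}&=Z_t^{ij}+B_t^i+\sum_{s\le t}\rho_s^i .
\end{align*}

\emph{A deterministic inequality.} Apply Lemma~\ref{l:energy} with $F=H_{(\cS_i\cup\cS_j)^c}$ and with $Q$ formed by stacking $P_{ij}$ and $P_{ji}$. The null space of $Q$ is $\cV_i+\cV_j$ for $q\le2$ and $\cV_i\cap\cV_j$ for $q=3$. So the hypotheses hold, and for $q=1$ the last term of \eqref{eq:energy} is absent. We have
\begin{align*}
\norm{F\bc_s}^2\le2(\rho_s^i+\rho_s^j),\qquad\Big\|\sum_{s\le t}\bg_s\bc_{s-1}^\top\Big\|\le Z_t^{ij}+Z_t^{ji},
\end{align*}
and, for $q\ge2$, $\max_{s\le t}\norm{\bg_s}^2\le2(B_t^i+B_t^j)$. If $q\le2$, then $P_{ij}=P_{ji}$, so
\begin{align*}
\sum_{s\le t}\norm{P_{ij}\bg_s}^2=\sum_{s\le t}\ip{P_{ij}\bg_s}{\bw_s^j-\bw_s^i}\le Z_t^{ij}+Z_t^{ji}.
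\end{align*}
If $q=3$, then
\begin{align*}
\sum_{s\le t}\norm{P_{ij}\bg_s}^2=\sum_{s\le t}\Big(\norm{P_{ij}\bw_s^j}^2-\norm{P_{ij}\bw_s^i}^2-2\ip{P_{ij}\bg_s}{\bw_s^i}\Big)\le\sqrt n\,(B_t^i+B_t^j)+2Z_t^{ij},
\end{align*}
and the same holds with $i$ and $j$ exchanged. Hence there is a constant $C_0>0$ such that, for all measurement sequences,
\begin{align}\label{eq:cert}
V_t^{ij}\le C_0\big(W_t^{ij}+W_t^{ji}\big)\qquad\text{for all }i,j,t .
\end{align}

\emph{The estimator.} Put $\ell=r_q(T)+\eta$, and let $M_t^i$ be the least positive integer with
\begin{align*}
\ell M_t^i\ge\max_j\,\max_{s\le t}\big(2C_0W_s^{ij}-\tfrac12V_s^{ij}\big).
\end{align*}
Doubling \eqref{eq:cert} and subtracting $V_t^{ij}$ gives \eqref{eq:pair}. We use the estimate $\hat\bx_t$ of Lemma~\ref{l:average}.

\emph{The evidence against the truth is small.} Let $i$ be the actual attacker. Then $\bx_t^i-\bx_t$ is a linear function of $\beps_t$. Thus $\bw_t^i=\bw_t+\bdel_t$ with $\bdel_t$ measurable in $\cF_{t-1}$, and
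\begin{align}\label{eq:pert}
\sum_{t\le T}\big(\norm{\bx_t^i-\bx_t}^2+\norm{\bdel_t}^2+\rho_t^i\big)\le C\Delta .
\end{align}
Both least-squares maps reproduce $\bx_t$ from $H\bx_t$, so $\bc_t$ is a linear function of $\be_t+\beps_t$ alone. Therefore $\bg_t$ is $\cG_t$-measurable, whereas $P_{ij}\bw_t$ is independent of $\cG_t$. Lemma~\ref{l:ville} applies to $\sum\ip{\bg_s}{P_{ij}\bw_s}$ and to each entry of $\sum\bw_s\bc_{s-1}^\top$. Moreover, $\sum_{s\le t}\norm{\bg_s}^2\le CV_t^{ij}$, and the terms containing $\bdel_s$ contribute at most $C(V_t^{ij}\Delta)^{1/2}$ to $Z_t^{ij}$. Take $\lambda$ to be a small enough constant. Then, with probability at least $1-2N(n^2+1)e^{-u}$,
\begin{align*}
2C_0Z_t^{ij}-\tfrac12V_t^{ij}\le C(\Delta+u)\qquad\text{for all }j\text{ and }t\le T .
\end{align*}
The positive part of the maximum of the left side thus has $L^2$ norm at most $C(1+\eta)$.

Next, $\max_s\norm{\bw_s^i}^2\le2\max_s\norm{\bw_s}^2+C\Delta$, which has $L^2$ norm at most $C(\ln T+\eta)$ by \eqref{eq:chi} and a union bound. The matrix sum in $B_t^i$ is $\sum\bdel_s\bdel_s^\top$ plus a martingale with increments $\bw_s\bw_s^\top-I+\bw_s\bdel_s^\top+\bdel_s\bw_s^\top$. By Doob's inequality, the maximum of its norm over $t\le T$ has $L^2$ norm at most $C(\sqrt T+\eta)$.

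Together, these bounds give $\E(M_T^i)^2\le C$. Lemma~\ref{l:average} and \eqref{eq:pert} complete the proof.
\end{proof}

\subsection{Lower bounds}
\begin{theorem}\label{t:lower}
Consider \eqref{eq:model}. If (C$q$) fails for some $q\in\{0,1,2\}$, then $J_T=\Omega(r_{q+1}(T))$. If (C3) or (D) fails, then $J_T=\Omega(T)$.
\end{theorem}

\begin{remark}
Comparing two attackers who produce similar data is standard \cite{maurer,kosut,anilkumar}. The reflection in case 4 below is the attack of \cite{guo}, and the scaling in case 3 is that of covert communication \cite{bash}. The main point of cases 2 and 3 is that two attackers can imitate each other although neither sees the direction in which the estimate is moved.
\end{remark}

\begin{proof}
Fix a pair $(i,j)$ for which the condition fails. For $\bc\in\cK_{ij}$ we can write $H\bc=\Phi_i\bc-\Phi_j\bc$, where the linear maps $\Phi_i,\Phi_j$ produce vectors supported on $\cS_i,\cS_j$ respectively. Consider two experiments, in each of which the attacker chooses vectors $\bc_t\in\cK_{ij}$. In the first, the true state is $\bx_t$ and attacker $i$ injects $\Phi_i\bc_t$. In the second, the true state is $\bx_t'$ and attacker $j$ injects $\Phi_j\bc_t$.

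In each experiment, define the other trajectory by $\bx_t'=\bx_t+\bc_t$, with $\bc_0=0$. The innovations are then related by $\bw_t'=\bw_t+\bg_t$, where $\bg_t=\bc_t-A\bc_{t-1}$. In both experiments $\by_t=H\bx_t+\Phi_i\bc_t$. Let $\PP_t$ and $\PP_t'$ be the two laws of $(\bw_s,\bc_s)_{s\le t}$. Since $\norm{\hat\bx_t-\bx_t}^2+\norm{\hat\bx_t-\bx_t'}^2\ge\norm{\bc_t}^2/2$,
\begin{align}\label{eq:lecam}
J_T\ge\frac14\sum_{t\le T}\int\norm{\bc_t}^2\,d(\PP_t\wedge\PP_t')\ge\frac14\int\sum_{t\le T}\norm{\bc_t}^2\,d(\PP_T\wedge\PP_T').
\end{align}

\emph{1) (C0) fails.} Let $\bc_1$ be a fixed unit vector of $\cK_{ij}$. The two laws of $\bw_1$ are standard Gaussians shifted by a unit vector, so $\PP_1\wedge\PP_1'$ has mass greater than $1/2$. Hence $J_T\ge1/8$.

\emph{2) (C1) fails.} Take a unit vector $\bv=\bv_i+\bv_j\in\cK_{ij}$ with $\bv_i\in\cV_i$ and $\bv_j\in\cV_j$. Put $a=\sqrt{\ln T}/(\norm{\bv_i}+\norm{\bv_j})$. Each attacker strikes at most once, with $\bc_t=a\bv$, and otherwise sets $\bc_t=0$. If they have not yet struck, attackers $i$ and $j$ strike at time $t$ with respective probabilities
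\begin{align*}
\min\Big\{1,\frac{\varphi(\bw_t+a\bv_i)}{T\varphi(\bw_t)}\Big\},\qquad\min\Big\{1,\frac{\varphi(\bw_t'-a\bv_j)}{T\varphi(\bw_t')}\Big\}.
\end{align*}
These depend only on $\ip{\bv_i}{\bw_t}$ and $\ip{\bv_j}{\bw_t'}$, so the strategies are admissible.

Consider a step with no earlier strike. On the outcome ``no strike'', both sub-densities of $\bw_t$ lie below $\varphi$ and have mass at least $1-1/T$. Their minimum has mass at least $1-2/T$. On the outcome ``strike'', put $\bz=\bw_t+a\bv_i=\bw_t'-a\bv_j$. The minimum of the two sub-densities is
\begin{align*}
\min\big\{\varphi(\bz-a\bv_i),\ \varphi(\bz+a\bv_j),\ \varphi(\bz)/T\big\}.
\end{align*}
Both shifts have length at most $\sqrt{\ln T}$. So the minimum equals $\varphi(\bz)/T$ whenever $\norm\bz\le\frac12\sqrt{\ln T}$, and its mass is at least $1/(2T)$ for large $T$. A minimum of products is at least the product of the minima, so \eqref{eq:lecam} gives
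\begin{align*}
J_T\ge\frac{a^2}{8T}\sum_{t\le T}(1-2/T)^{t-1}=\Omega(\ln T).
\end{align*}

\emph{3) (C2) fails.} Take a unit vector $\bv=\bv_i+\bv_j$ as above, now in $\cU_{ij}$. The attackers use $\bg_t=a_t\bv$, which keeps $\bc_t$ in $\cU_{ij}$. With independent standard Gaussians $\zeta_t$ and a small $\gamma>0$, they choose
\begin{align*}
a_t=-\gamma\ip{\bv_i}{\bw_t}+\sqrt\gamma\,\zeta_t\quad\text{(attacker $i$)},\qquad a_t=\gamma\ip{\bv_j}{\bw_t'}+\sqrt\gamma\,\zeta_t\quad\text{(attacker $j$)}.
\end{align*}
The pairs $(\bw_t,a_t)$ are independent and identically distributed in both experiments. With $\bw'=\bw+a\bv$, the log-likelihood ratio of one pair is
\begin{align*}
\Lambda&=\frac{\norm{\bw'}^2-\norm\bw^2}2+\frac{(a-\gamma\ip{\bv_j}{\bw'})^2-(a+\gamma\ip{\bv_i}\bw)^2}{2\gamma}\\
&=a^2\Big(\frac12-\ip{\bv_j}\bv\Big)+\frac\gamma2\Big(\ip{\bv_j}{\bw'}^2-\ip{\bv_i}\bw^2\Big).
\end{align*}
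The terms of order $\sqrt\gamma$ have cancelled because $\bv=\bv_i+\bv_j$. In the first experiment, $\abs\Lambda\le C\gamma(\norm\bw^2+\zeta^2)$ and $\E e^{-\Lambda}=1$. The relative entropy per step is therefore
\begin{align*}
\E[\Lambda+e^{-\Lambda}-1]\le\E[\Lambda^2e^{\abs\Lambda}]\le C\gamma^2 .
\end{align*}
Take $\gamma=\gamma_0/\sqrt T$ with $\gamma_0$ a small constant. By Pinsker's inequality, $\PP_T\wedge\PP_T'$ has mass at least $3/4$. Under $\PP_T$, the $a_t$ are independent centered Gaussians of variance at least $\gamma$, so $\sum a_t^2\ge\gamma T/2$ with probability tending to one. Since $\sum a_t^2\le(1+\norm A)^2\sum\norm{\bc_t}^2$, \eqref{eq:lecam} gives $J_T=\Omega(\sqrt T)$.

\emph{4) (C3) fails.} Take a unit vector $\bv\in\cU_{ij}\cap\cV_i\cap\cV_j$. Attacker $i$ uses $\bg_t=-2\ip\bv{\bw_t}\bv$ and attacker $j$ uses $\bg_t=2\ip\bv{\bw_t'}\bv$. In both experiments $\bw_t'$ is the reflection of $\bw_t$ in $\bv^\perp$, so $\PP_T=\PP_T'$. As $\bg_t$ is centered and independent of $\bc_{t-1}$, we have $\E\norm{\bc_t}^2\ge4$. Hence $J_T\ge T$.

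\emph{5) (D) fails.} Suppose that $A$ has an eigenvalue of modulus at least one on $\cU_{ij}$. Choose a unit vector $\bv\in\cU_{ij}$ that is not annihilated by a corresponding left eigenvector of the restriction. Then $\inf_t\norm{A^t\bv}>0$. Take $\bc_t=A^{t-1}\bv$. The two laws differ only by the shift in case 1, so $J_T=\Omega(T)$.

Suppose instead that $\cK_{ii}$ contains a unit vector $\bv$. Attacker $i$ can inject $\zeta_tH\bv$. Even an estimator that is given the true past sees no more than $\bw_t+\zeta_t\bv$, and its mean squared error is at least $1/2$ per step.
\end{proof}

\subsection{Consequences}
\begin{corollary}[Closed loop]\label{c:loop}
Let $A+BK$ be Schur, and apply the feedback $\bmu_t=BK\hat\bx_{t-1}$ in \eqref{eq:noisy}, with $\hat\bx_0=\bx_0$. Let $\bar\bx_t$ be the trajectory under perfect state feedback and the same $\bw_t,\mathbf b_t$. Under the hypotheses of Theorem~\ref{t:upper},
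\begin{align*}
\E\sum_{t\le T}\norm{\bx_t-\bar\bx_t}^2\le C\big(r_q(T)+\eta\big).
\end{align*}
\end{corollary}
\begin{proof}
Theorem~\ref{t:upper} allows this choice of $\bmu_t$. The difference $\bx_t-\bar\bx_t$ is the response of the Schur matrix $A+BK$ to the input $BK(\hat\bx_{t-1}-\bx_{t-1})$, and this map has finite $\ell_2$ gain.
\end{proof}

\begin{corollary}[Correctable attacks]\label{c:generic}
Consider local attackers on all sets of $k\ge1$ sensors. Let $A$ be Schur, and let $H$ keep full column rank when any $k$ rows are deleted. The following hold for Lebesgue-almost every $\Sigma\succ0$.
\begin{enumerate}
\item $J_T=O(1)$ if $k\le n/4$, and $J_T=O(\sqrt T)$ if $k\le n/2$.
\item Suppose that $A=0$ and that every $n$ rows of $H$ are independent, so that the rank assumption reads $k\le m-n$. Then $J_T=0$ for $k\le(m-n)/2$. For larger $k$,
\begin{align*}
J_T=\begin{cases}\Theta(1),&k\le m/4,\\ \Theta(\sqrt T),&m/4<k\le(m+n)/4,\\ \Theta(T),&k>(m+n)/4.\end{cases}
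\end{align*}
\end{enumerate}
\end{corollary}
\begin{proof}
Condition (D) holds. For fixed subspaces $\mathcal X,\mathcal Y$, we claim that $\Sigma\mathcal X\cap\mathcal Y=\{0\}$ for almost every $\Sigma$ if $\dim\mathcal X+\dim\mathcal Y\le n$. Otherwise it clearly holds for no $\Sigma\succ0$. Let $X\in\R^{n\times d}$ be a basis of $\mathcal X$, and let $Y\in\R^{n\times d}$ have independent columns in $\mathcal Y^\perp$. The polynomial $\det(Y^\top\Sigma X)$ on symmetric matrices is nonzero at $\Sigma=GG^\top$ for generic $G\in\R^{n\times d}$. It is thus nonzero almost everywhere, which proves the claim.

Write $r(\cT)=\operatorname{rank}H_\cT$ and take $\cT=\cS_i\cup\cS_j$. The dimensions of $\cK_{ij}$, $\cV_i+\cV_j$ and $\cV_i\cap\cV_j$ are $n-r(\cT^c)$, $r(\cT)$ and $r(\cS_i)+r(\cS_j)-r(\cT)$. For almost every $\Sigma$, therefore,
\begin{align}
\cK_{ij}\cap(\cV_i+\cV_j)=\{0\}&\iff r(\cT)\le r(\cT^c),\label{eq:g1}\\
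\cK_{ij}\cap\cV_i\cap\cV_j=\{0\}&\iff r(\cS_i)+r(\cS_j)\le r(\cT)+r(\cT^c).\label{eq:g2}
\end{align}
Part 1 follows from $r(\cT)+r(\cT^c)\ge n$ and $\cU_{ij}\subseteq\cK_{ij}$.

In part 2, $\cU_{ij}=\cK_{ij}$ and $r(\cT)=\min(u,n)$, where $u=\abs\cT$ ranges from $k$ to $\min(2k,m)$. Condition (C0) reads $2k\le m-n$, and \eqref{eq:g1} reads $u\le\max(m-n,m/2)$. The right side of \eqref{eq:g2} is $\min\{m,2n,u+n,m+n-u\}$. Since $k\le m-n$, only the last entry can be smaller than $2\min(k,n)$. So \eqref{eq:g2} holds for all pairs exactly when $2\min(k,n)+\min(2k,m)\le m+n$. This is equivalent to $k\le\max\{(m-n)/2,(m+n)/4\}$. Now apply Theorem~\ref{t:main}.
\end{proof}

\section{Example: Power System State Estimation with a Memoryless Auxiliary Model}\label{s:example}
\subsection{Setup}
In a linearized power network, $\bx_t$ holds the bus angles and the rows of $H$ give line flows and bus injections. An auxiliary model supplies the forecast $\bmu_t$. We take $A=0$ unless stated otherwise, so (C1) and (C2) coincide. All results in this section are proved; no simulation is used.

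\subsection{Auxiliary model}
In the bounded regime, the quality of the auxiliary model can be measured by a single angle. Use normalized coordinates, in which the forecast alone has error $n$ per step. Let $P_{ij}$ project onto $(\cV_i+\cV_j)^\perp$. Condition (C1) says that, for some $\theta>0$,
\begin{align}\label{eq:angle}
\norm{P_{ij}\bc}\ge\theta\norm\bc\qquad\text{for all }i,j\text{ and }\bc\in\cK_{ij}.
\end{align}

\begin{theorem}\label{t:angle}
If $A=0$ and both (D) and \eqref{eq:angle} hold, then, in normalized coordinates, $J_T\le8\theta^{-2}\ln N$ for all $T$.
\end{theorem}
\begin{proof}
We use an implicit form of exponential weighting \cite{cesa}. Keep the candidates from the proof of Theorem~\ref{t:upper}, and discard $j$ for good once $\rho_t^j\ne0$. At time $t$, put $z_{lj}=\frac12(\norm{P_{lj}\bx_t^j}^2-\norm{P_{lj}\bx_t^l}^2)=-z_{jl}$. Starting from the uniform distribution $\pi_0$, define a distribution on the surviving indices by
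\begin{align*}
\pi_t(l)=\mathcal Z_t^{-1}\,\pi_{t-1}(l)\exp\Big(\frac12\sum_j\pi_t(j)z_{lj}\Big),
\end{align*}
where $\mathcal Z_t$ normalizes. A solution exists by Brouwer's theorem. It is unique because, by skew-symmetry, two solutions satisfy $\sum_l(\pi(l)-\pi'(l))\ln(\pi(l)/\pi'(l))=0$. Output $\hat\bx_t=\sum_j\pi_t(j)\bx_t^j$.

Taking logarithms and averaging under $\pi_t$ gives $-\ln\mathcal Z_t=\mathrm{KL}(\pi_t\|\pi_{t-1})$. The true index $i$ is never discarded, and $\bx_t^i=\bw_t$. Put $\bd_j=P_{ij}(\bx_t^j-\bx_t^i)$, so that $z_{ij}=\ip{\bd_j}{\bw_t}+\frac12\norm{\bd_j}^2$. Also put
\begin{align*}
f_j=-\tfrac12\ip{\bd_j}{\bw_t}-\tfrac18\norm{\bd_j}^2,\qquad R_t=\sum_j\pi_{t-1}(j)e^{f_j}.
\end{align*}
Jensen's inequality gives $\mathrm{KL}(\pi_t\|\pi_{t-1})\ge\sum_j\pi_t(j)f_j-\ln R_t$. For surviving $j$ we have $\bx_t^j-\bx_t^i\in\cK_{ij}$. Hence
\begin{align*}
\ln\frac{\pi_t(i)}{\pi_{t-1}(i)}+\ln R_t\ge\frac18\sum_j\pi_t(j)\norm{\bd_j}^2\ge\frac{\theta^2}8\norm{\hat\bx_t-\bx_t}^2 .
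\end{align*}
The left side sums to at most $\ln N+\ln\prod_tR_t$. Each $\bd_j$ is $\cG_t$-measurable and orthogonal to $\cV_i$, so $\E[R_t\mid\cG_t]=1$. Thus $\E\ln\prod_tR_t\le0$.
\end{proof}

\begin{remark}
The model of \cite{anubi} predicts each channel independently, with a diagonal covariance $\Sigma_y$. Conditioning it on $\cR(H)$ gives $\Sigma=(H^\top\Sigma_y^{-1}H)^{-1}$. This choice is not generic. For local attackers, every $\bc\in\cK_{ij}$ satisfies $\bc=\Sigma H^\top(\Sigma_y^{-1}H\bc)\in\cV_i+\cV_j$, because $\Sigma_y^{-1}H\bc$ is supported on $\cS_i\cup\cS_j$. So $J_T=\Omega(\sqrt T)$ as soon as (C0) fails. Bounded error beyond the classical limit requires forecast errors that are correlated across channels.
\end{remark}

\subsection{Solution Algorithm}
The estimators above enumerate all $N$ hypotheses, and typically $N=\binom mk$. Algorithm~\ref{alg} avoids this. Scale the sensors so that $\Gamma=H\Sigma H^\top$ has unit diagonal. The algorithm compares empirical and predicted covariances, as \cite{mishra} does for subsets of sensors. It replaces the search over subsets by the high-degree rule for vertex cover \cite{buss}. Each step costs $O(m^2)$ operations and one least-squares solve.

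\begin{algorithm}[htbp]
\caption{Resilient estimation by a row-wise covariance test}\label{alg}
\begin{algorithmic}
\State $\xi\gets\ln(6m^2T/\delta)$,\quad $\tau\gets2\sqrt{T\xi}+2\xi$,\quad $D_0\gets0$,\quad $\cT_0\gets\{1,\dots,m\}$
\For{$t=1$ to $T$}
\State $\bu_t\gets\by_t-H\bmu_t$,\quad $D_t\gets D_{t-1}+\bu_t\bu_t^\top-\Gamma$
\State $\cT_t\gets\{a\in\cT_{t-1}:\ \abs{D_t(a,a)}\le\tau\text{, and }\abs{D_t(a,b)}>\tau\text{ for at most }k\text{ indices }b\}$
\State $\hat\bx_t\gets\bmu_t+H_{\cT_t}^\dagger(\bu_t)_{\cT_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:alg}
Let the attacker write on $\cS$, with $\abs\cS\le k$, and have visible subspace $\cV$. Suppose that, for some $\kappa\ge1$,
\begin{align}\label{eq:kappa}
\norm{H\bv}_\infty\le\kappa\norm{H_{(\cS\cup\cS')^c}\bv}_\infty\qquad\text{for all }\bv\in\cV\text{ and }\abs{\cS'}\le k .
\end{align}
With probability at least $1-\delta$, Algorithm~\ref{alg} never removes an honest sensor, and
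\begin{align}\label{eq:passed}
\sum_{t\le T}\norm{(\be_t)_{\cT_t}}^2\le k\big(12\kappa\tau+32\kappa^2\xi\big).
\end{align}
If $H_{\cS^c}$ has full column rank, then on this event $\sum_t\norm{\hat\bx_t-\bx_t}^2$ is at most $\underline\sigma(H_{\cS^c})^{-2}$ times the right side.
\end{theorem}

\begin{remark}
For fixed $\delta$ the bound is $O(\sqrt{T\ln T})$. For $H$ of full column rank and the family of all $k$-sets, a finite $\kappa$ exists exactly when $\cK_{ij}\cap\cV_i=\{0\}$ for all $i,j$. This follows from (C0), even for fully informed attackers. By the proof of Corollary~\ref{c:generic}, it also holds for local attackers and almost every $\Sigma$ when $k\le n/3$. The bound \eqref{eq:passed} does not use (D), so it also limits the zero-residual attacks of \cite{liu}.
\end{remark}

\begin{proof}
Use normalized coordinates, so that the rows of $H$ are unit vectors. Let $D_t^0$ be the value of $D_t$ without the attack. A centered product of standard Gaussians with correlation $r$ has the form $\frac{1+r}2(\zeta_1^2-1)-\frac{1-r}2(\zeta_2^2-1)$. By \eqref{eq:chi}, all entries of all $D_t^0$ are therefore at most $\tau$ in modulus, except with probability $4m^2Te^{-\xi}$. The row of an honest sensor differs from that of $D_t^0$ only in the columns in $\cS$. So no honest sensor is removed.

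For $a\in\cS$, put $V=\sum_{s\le t}e_{s,a}^2$ and $\bff=\sum_{s\le t}e_{s,a}\bw_s=\bff_1+\bff_2$, where $\bff_1\in\cV$ and $\bff_2\perp\cV$. Lemma~\ref{l:ville} with $\lambda=1/(4\kappa)$ gives
\begin{align*}
\norm{H\bff_2}_\infty\le\beta:=V/(8\kappa)+4\kappa\xi
\end{align*}
for all $a$ and $t$, except with probability $2m^2e^{-\xi}$. The two failure probabilities sum to at most $\delta$.

Suppose that $a\in\cT_t$, and let $\cS'=\{b:\abs{D_t(a,b)}>\tau\}$. For $b\notin\cS\cup\cS'$, we have $\abs{(H\bff)_b}=\abs{D_t(a,b)-D_t^0(a,b)}\le2\tau$. By \eqref{eq:kappa}, $\norm{H\bff_1}_\infty\le\kappa(2\tau+\beta)$, and so $\abs{(H\bff)_a}\le2\kappa(\tau+\beta)$. The diagonal entry now gives
\begin{align*}
V=D_t(a,a)-D_t^0(a,a)-2(H\bff)_a\le6\kappa\tau+V/2+16\kappa^2\xi .
\end{align*}
Apply this at the last time at which $a$ is retained, and sum over $a\in\cS$. This proves \eqref{eq:passed}. The last claim follows from $\cT_t\supseteq\cS^c$.
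\end{proof}

Under (C0), exhaustive search has zero error. The next result shows that a fast estimator cannot beat the square-root rate without also solving the prior-free decoding problem.

\begin{proposition}\label{p:reduction}
Let $\Sigma=I$ and $\bmu_t=0$. Suppose that, for some $T$, an estimator achieves $\sum_t\norm{\hat\bx_t-\bx_t}^2\le\sqrt T/180$ with probability at least $0.9$ against every fully informed attacker on $k$ sensors. Let $\by=H\bc+\be$, where $\be$ is $k$-sparse and $\norm\bc\le r$. Given $\by$ and $r$, one run of the estimator yields $\hat\bc$ with $\norm{\hat\bc-\bc}\le r/6$ with probability at least $0.8$.
\end{proposition}
\begin{proof}
Put $\gamma=1/(5r^2\sqrt T)$. Draw independent $\bz_t\sim\mathsf N(0,I)$ and uniform $a_t\in\{\pm\sqrt\gamma\}$. Feed the estimator with $H\bz_t+a_t\by$, which measures $\bx_t=\bz_t+a_t\bc$ under the attack $a_t\be$. The $\chi^2$ divergence of $\bx_t$ from $\mathsf N(0,I)$ is $\cosh(\gamma\norm\bc^2)-1$. So the relative entropy over $T$ steps is at most $T\ln\cosh(\gamma r^2)\le1/50$.

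A fully informed attacker can draw $a_t$ from its conditional law given $\bx_t$. By Pinsker's inequality, the experiment is thus within total variation $0.1$ of an admissible one. Set $\hat\bc=(\gamma T)^{-1}\sum_ta_t(\hat\bx_t-\bz_t)$. With probability at least $0.8$, the Cauchy--Schwarz inequality gives
\begin{align*}
\norm{\hat\bc-\bc}^2\le(\gamma T)^{-1}\sum_t\norm{\hat\bx_t-\bx_t}^2\le r^2/36 .\qquad\qedhere
\end{align*}
\end{proof}

Repeat the run, and keep an output that lies within $r/3$ of more than half of the outputs. Its error is at most $r/2$, except with probability exponentially small in the number of runs. Subtracting $H\hat\bc$ from $\by$ and iterating gives a prior-free decoder that converges geometrically.

\subsection{Results}
Consider three buses joined in a triangle by identical lines, with one bus as the reference and a flow meter on each line. The rows of $H$ are $(1,0)$, $(0,1)$ and $(1,-1)$. One unknown meter is attacked. For $i\ne j$, $\cK_{ij}$ is a line, so no single snapshot can be decoded with certainty.

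For local attackers, $\cV_i$ and $\cV_j$ are distinct lines, whatever $\Sigma$ is. If $A=0$, then $\cU_{ij}=\cK_{ij}$. If $A$ has no real eigenvalue, then $\cU_{ij}=\{0\}$. Theorem~\ref{t:main} gives Table~\ref{tab}. Adding an injection meter with row $(2,-1)$ makes $J_T=0$. All five regimes therefore occur in this network.

\begin{table}[htbp]
\centering
\caption{The order of $J_T$ for the three-bus network with one attacked meter}\label{tab}
\begin{tabular}{lcc}
\toprule
Attacker&$A=0$&$A$ without real eigenvalues\\
\midrule
Blind&$\Theta(1)$&$\Theta(1)$\\
Local&$\Theta(\sqrt T)$&$\Theta(\log T)$\\
Fully informed&$\Theta(T)$&$\Theta(\log T)$\\
\bottomrule
\end{tabular}
\end{table}

For a larger case, take $n=100$ states, $m=160$ sensors in general position, local attackers and a generic prior. Prior-free decoding corrects at most $30$ sensors. By Corollary~\ref{c:generic}, the cumulative error is bounded for up to $40$ attacked sensors, and is $\Theta(\sqrt T)$ for $41$ to $60$. Beyond $60$, it is linear even if the attacked set is known.

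\section{Conclusion and Future Work}\label{s:conclusion}
A Gaussian prior can correct attacks that sensor redundancy alone cannot, even when the attacker knows the prior. The average error vanishes exactly when (D) and (C3) hold, and the cumulative error then has one of four orders. The guarantees degrade in proportion to the energy of sensor noise and model bias, and they carry over to feedback control.

The analysis assumes a fixed attacked set and a known nonsingular covariance. The constant in Lemma~\ref{l:energy} is not explicit. The following problems remain open:
\begin{itemize}
\item polynomial-time estimation under (D) and (C3) alone;
\item the classification when the honest sensors determine the state only through the dynamics, so that error must be measured against a Kalman filter that knows the attacked set;
\item attacked sets that change over time, and priors learned from data that may be corrupted.
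\end{itemize}

\end{document}
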